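\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\renewcommand{\arraystretch}{1.4}

\title{\bf A Short Proof of the Exact Egalitarian Price of Fairness\\ in Approval-Based Budget Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit budget is to be divided among projects for $n\ge2$ agents, each of whom approves a nonempty set of projects. Tang, Wang and Zhang showed that the worst-case fraction of the optimal egalitarian welfare that survives any one of five group fairness axioms lies between $\frac2n-\frac1{n^2}$ and $\frac2n$. By a second argument they obtained exactly $\frac2n$ for the two axioms UFS and GFS. We replace both lower-bound arguments by a single substitution into the first-order condition for the Nash product. The shorter proof gives a stronger theorem: the efficiency guarantee of the Nash rule and the prices of all five axioms are exactly $\frac2n$.
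\end{abstract}

\section{Introduction}

Consider a community that has one unit of money and several projects on which to spend it. Each of its $n$ members names the projects she approves, and her utility is the amount that these projects receive. The \emph{egalitarian social welfare} of a division is the utility of the worst-off member. Maximizing it takes no account of how many people support a project, so it can conflict with the demand that larger groups have more influence. The \emph{price of fairness} is the fraction of the optimal welfare that can still be guaranteed once such a demand is imposed.

Tang, Wang and Zhang \cite{TWZ} determined this price up to an additive $1/n^2$. We give a simpler proof of their theorem, which also removes the gap.

\smallskip\noindent\textbf{Fairness axioms.}
The axioms all treat an agent as the owner of $1/n$ of the budget. Individual Fair Share (IFS) protects single agents. The five \emph{group axioms} are Unanimous, Group, Average and Core Fair Share (UFS, GFS, AFS, CFS) and implementability (IMP).

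\smallskip\noindent\textbf{Voting rules.}
The main proof uses only the Nash Max Product rule (NASH). The other rules analyzed in \cite{TWZ} are the Utilitarian (UTIL), Conditional Utilitarian (CUT), Egalitarian (EGAL), Point Voting (PV), Uncoordinated Equal Shares (ES) and Random Priority (RP) rules. All definitions are in Section~\ref{sec:pre}.

\subsection{Our results}

Throughout, $n\ge2$, approval sets are nonempty, and the worst case is taken over any finite number of projects. The main result is that NASH always achieves a $\frac2n$ fraction of the optimal egalitarian welfare (Theorem~\ref{thm:nash}). Consequently every group axiom has price exactly $\frac2n$ (Corollary~\ref{cor:pof}). Table~\ref{tab:1} compares this with \cite{TWZ}.

\begin{table}[htbp]
\centering
\caption{Prices of the six axioms.}\label{tab:1}
\begin{tabular}{c|c|c|c}
\hline
 & IFS & UFS, GFS & IMP, AFS, CFS\\
\hline
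Tang \emph{et al.} \cite{TWZ} & $1$ & $\frac2n$ & $[\frac2n-\frac1{n^2},\frac2n]$\\
This paper & $1$ & $\frac2n$ & $\frac2n$\\
\hline
\end{tabular}
\end{table}

The idea is as follows. Let $w$ be the optimal welfare, and let agent $k$ have utility $u_k<1$ under NASH. Add a small amount $t$ of money and spend it in the proportions of an egalitarian optimum, so that everyone gains at least $wt$. Then move $wt$ from a funded project that $k$ rejects to one that she approves. Nobody is worse off than at the start, and $k$ has gained at least $2wt$. But the extra money can raise the Nash product by a factor of at most $(1+t)^n$. Hence $1+2wt/u_k\le(1+t)^n$, and letting $t\to0$ gives $u_k\ge 2w/n$.

The lower bounds in \cite{TWZ} need two separate arguments. The first invokes IFS for NASH, restricts to the case where its welfare is below $\frac2n$, and contradicts the first-order condition through a chain of estimates, losing $1/n^2$. The second is a case analysis of RP, which recovers the loss for UFS and GFS only. Our welfare bound keeps the first-order condition and needs neither IFS, nor the chain of estimates, nor a second rule.

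For completeness we also prove the guarantees of the other six rules, so that both summary tables of \cite{TWZ} are covered (Table~\ref{tab:2}). The value for CUT improves on \cite{TWZ}, and the other five are known from there. The main result uses none of them.

\begin{table}[htbp]
\centering
\caption{Guarantees of the seven rules, as infima over any number of projects ($n\ge3$ for UTIL).}\label{tab:2}
\begin{tabular}{c|c|c|c|c|c|c}
\hline
UTIL & CUT & NASH & EGAL & PV & ES & RP\\
\hline
$0$ & $\frac1{n-1}$ & $\frac2n$ & $1$ & $0$ & $\frac1n$ & $\frac2n$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

The model, IFS and UFS are due to Bogomolnaia \emph{et al.} \cite{BMS}. Duddy \cite{Duddy} proposed GFS and CUT, and Aziz \emph{et al.} \cite{ABM} formulated AFS and CFS for this model. Recent work treats approximate fairness \cite{ALLSV} and approximate strategyproofness \cite{ALV}; Suksompong and Teh \cite{ST} survey the area.

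The fairness of NASH is well known. Fain \emph{et al.} \cite{FGM} proved the core property, Aziz \emph{et al.} \cite{ABM} proved AFS and CFS, and Brandl \emph{et al.} \cite{BBGPSS} derived IMP, under the name decomposability, from the first-order conditions. Propositions~\ref{prop:foc} and~\ref{prop:fair} reproduce these standard arguments to keep the paper self-contained.

Bertsimas \emph{et al.} studied the price of fairness for general convex sets of utility profiles \cite{BFT11}. They also bounded the loss in minimum utility under a family of objectives that includes the Nash product \cite{BFT12}. Michorzewski \emph{et al.} \cite{MPS} treated the present model with utilitarian welfare.

The closest work is that of Tang \emph{et al.} \cite{TWZ}, and we know of no later simplification or improvement of it. From it we take the upper-bound instance and the idea of testing the first-order condition against an egalitarian optimum. Our contribution is to modify that optimum first, by a transfer that may make one coordinate negative.

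\section{Preliminaries}\label{sec:pre}

An instance $I$ has agents $N=\{1,\dots,n\}$ with $n\ge2$, projects $P=\{p_1,\dots,p_m\}$, and a nonempty approval set $A_i\subseteq P$ for each agent $i$. We write $N(p_j)=\{i:p_j\in A_i\}$ and call $|N(p_j)|$ the \emph{score} of $p_j$. For any $\bz\in\mathbb R^m$, possibly with negative entries, put
\[
u_i(\bz)=\sum_{p_j\in A_i}z_j,\qquad T(\bz)=\sum_{j=1}^m z_j .
\]
Let $\be_j$ be the $j$th unit vector. A \emph{distribution} is a vector $\bx\ge0$ with $T(\bx)=1$, and it \emph{funds} $p_j$ if $x_j>0$. Its welfare is $sw(I,\bx)=\min_i u_i(\bx)$. The largest possible welfare is $sw^*(I)$, and $\hat{sw}(I,\bx)=sw(I,\bx)/sw^*(I)$ is the \emph{normalized welfare}.

In the following axioms, $S$ ranges over the nonempty subsets of $N$. A distribution $\bx$ satisfies
\begin{itemize}
\item IFS if $sw(I,\bx)\ge1/n$;
\item UFS if, whenever the members of $S$ have identical approval sets, each has utility at least $|S|/n$;
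\item GFS if the projects in $\bigcup_{i\in S}A_i$ always receive at least $|S|/n$ in total;
\item IMP if it is the average of distributions $\bx_1,\dots,\bx_n$, where $\bx_i$ funds only projects in $A_i$;
\item AFS if $\sum_{i\in S}u_i(\bx)\ge|S|^2/n$ whenever $S\subseteq N(p_j)$ for some $j$;
\item CFS if there are no $S$ and $\bz\ge0$ with $T(\bz)=|S|/n$ and $u_i(\bz)>u_i(\bx)$ for all $i\in S$.
\end{itemize}

A \emph{voting rule} $f$ assigns a distribution $f(I)$ to each instance.
\begin{itemize}
\item UTIL, NASH and EGAL maximize the sum, the product and the minimum of the utilities, respectively, with arbitrary tie-breaking.
\item PV funds the projects in proportion to their scores.
\item Under ES, each agent $i$ splits $1/n$ evenly over $A_i$. Under CUT, she splits it evenly over the projects of highest score in $A_i$.
\item RP takes, for each ordering of the agents, a distribution that maximizes their utilities lexicographically in that order, and averages over all orderings.
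\end{itemize}

We record three standard facts.

\begin{proposition}\label{prop:imp}
IMP implies GFS, each group axiom implies UFS, and UFS implies IFS.
\end{proposition}
\begin{proof}
Under IMP, the members of $S$ spend their entire share $|S|/n$ within $\bigcup_{i\in S}A_i$, which gives GFS. Now let the members of $S$ have identical approval sets, containing $p_j$. Both GFS and AFS say directly that their common utility is at least $|S|/n$. So does CFS, applied to $\bz=\frac{|S|}n\be_j$. Finally, IFS is UFS for singletons.
\end{proof}

\begin{proposition}[First-order condition]\label{prop:foc}
Let $\bx$ be a NASH distribution. Then all $u_i(\bx)$ are positive, and
\begin{equation}\label{eq:foc}
\sum_{i\in N}\frac{u_i(\bz)}{u_i(\bx)}\le n\,T(\bz)
\end{equation}
for every $\bz\in\mathbb R^m$ whose negative entries occur only at projects funded by $\bx$.
\end{proposition}
\begin{proof}
The uniform distribution has a positive product of utilities, so $\bx$ does too. For all small $t>0$, the vector $(\bx+t\bz)/(1+tT(\bz))$ is a distribution. Its product is at most that of $\bx$, that is,
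\[
\prod_{i\in N}\Bigl(1+t\,\frac{u_i(\bz)}{u_i(\bx)}\Bigr)\le\bigl(1+tT(\bz)\bigr)^n .
\]
Subtract $1$, divide by $t$, and let $t\to0$.
\end{proof}

\begin{proposition}[\cite{FGM,ABM,BBGPSS}]\label{prop:fair}
Every NASH distribution $\bx$ satisfies all six axioms.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:imp}, it suffices to check IMP, AFS and CFS. Put $s_j=\sum_{i\in N(p_j)}1/u_i(\bx)$. Taking $\bz=\be_j$ in \eqref{eq:foc} gives $s_j\le n$. If $x_j>0$, we may also take $\bz=-\be_j$, so $s_j=n$.

For IMP, let $\bx_i$ have entry $x_j/u_i(\bx)$ at each $p_j\in A_i$ and zero elsewhere. These are distributions, and their average has $j$th entry $x_js_j/n=x_j$. For AFS, if $S\subseteq N(p_j)$, the Cauchy--Schwarz inequality gives $|S|^2\le s_j\sum_{i\in S}u_i(\bx)\le n\sum_{i\in S}u_i(\bx)$. For CFS, a violating pair $S,\bz$ would make the left side of \eqref{eq:foc} larger than $|S|$ and the right side equal to $|S|$.
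\end{proof}

\section{Guarantees for fairness axioms}\label{sec:fair}

The \emph{price of fairness} of an axiom $X$ is
\[
\mathrm{POF}_X=\inf_I\ \sup\{\hat{sw}(I,\bx):\bx\text{ satisfies }X\},
\]
where $I$ ranges over all instances with $n$ agents. The two observations in this section, and their proofs, come from \cite{TWZ}.

\begin{theorem}
$\mathrm{POF}_{\mathrm{IFS}}=1$.
\end{theorem}
\begin{proof}
If each agent spends $1/n$ on a project she approves, the welfare is at least $1/n$. So every egalitarian optimum satisfies IFS.
\end{proof}

For $m\ge2$, let $J_m$ be the instance with $A_1=\dots=A_{n-1}=\{p_1,\dots,p_{m-1}\}$ and $A_n=\{p_m\}$. Here $sw(J_m,\bx)=\min\{1-x_m,x_m\}$, so $sw^*(J_m)=\frac12$.

\begin{theorem}\label{thm:upper}
Every distribution $\bx$ for $J_2$ that satisfies one of the group axioms has $\hat{sw}(J_2,\bx)\le\frac2n$.
\end{theorem}
\begin{proof}
Such a distribution satisfies UFS. Applied to the first $n-1$ agents, UFS gives $x_2\le\frac1n$.
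\end{proof}

\section{Guarantees for voting rules}\label{sec:rule}

The \emph{efficiency guarantee} of a rule $f$ is $\inf_I\hat{sw}(I,f(I))$, again over all instances with $n$ agents. We begin with the main theorem.

\begin{theorem}\label{thm:nash}
In every instance $I$, every NASH distribution $\bx$ has $sw(I,\bx)\ge\frac2n\,sw^*(I)$. The efficiency guarantee of NASH is exactly $\frac2n$.
\end{theorem}
\begin{proof}
Let $\by$ be an egalitarian optimum, with welfare $w$, and fix an agent $k$. If $u_k(\bx)=1$, then $u_k(\bx)\ge 2w/n$ because $n\ge2$. Otherwise $\bx$ funds some project $p_a\notin A_k$. Choose $p_b\in A_k$ and put
\[
\bz=\by+w(\be_b-\be_a).
\]
Then $T(\bz)=1$, and only the entry $z_a$ can be negative. Every agent has $u_i(\bz)\ge u_i(\by)-w\ge0$, and $u_k(\bz)=u_k(\by)+w\ge2w$. By \eqref{eq:foc},
\[
\frac{2w}{u_k(\bx)}\le\sum_{i\in N}\frac{u_i(\bz)}{u_i(\bx)}\le n ,
\]
so again $u_k(\bx)\ge2w/n$. Since NASH satisfies UFS, Theorem~\ref{thm:upper} shows that the factor $\frac2n$ cannot be improved.
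\end{proof}

Together with Proposition~\ref{prop:fair} and Theorem~\ref{thm:upper}, this determines the price of every group axiom.

\begin{corollary}\label{cor:pof}
For every $n\ge2$, each of UFS, GFS, IMP, AFS and CFS has price of fairness exactly $\frac2n$. The price is the same if all five are imposed together.
\end{corollary}

The proof of the main result is now complete. The rest of this section verifies the other entries of Table~\ref{tab:2}. The next theorem follows \cite{TWZ}, with a simpler instance for ES.

\begin{theorem}
The efficiency guarantees of EGAL, PV, ES and RP are $1$, $0$, $\frac1n$ and $\frac2n$, respectively. That of UTIL is $0$ if $n\ge3$. On instances with exactly $m\ge2$ projects, the guarantee of PV is $O(\frac1{mn})$.
\end{theorem}
\begin{proof}
EGAL is optimal by definition. On $J_2$ with $n\ge3$, UTIL gives nothing to $p_2$. On $J_m$, PV has normalized welfare $2x_m=2/((m-1)(n-1)+1)$, which is $O(\frac1{mn})$ and tends to $0$ as $m\to\infty$.

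Under ES, each agent gets $\frac1n$ from her own share, while $sw^*\le1$. If $A_n=\{p_m\}$ and all other agents approve every project, then $sw^*=1$ and agent $n$ gets $\frac1n+\frac{n-1}{nm}$. This tends to $\frac1n$.

Under RP, the first agent in an ordering gets utility $1$. So the welfare is at least $\frac1n$, which suffices if $sw^*\le\frac12$. If $sw^*>\frac12$, any two approval sets intersect. Then the second agent also gets utility $1$, and the welfare is at least $\frac2n$. On $J_2$, RP sets $x_2=\frac1n$, so the factor $\frac2n$ is tight.
\end{proof}

For CUT, the bounds in \cite{TWZ} are $\frac1n$ and $\frac1{n-3}$. We use the definition of CUT given there, in which projects with the same supporters are counted separately; the version in \cite{ABM} merges them.

\begin{theorem}
The efficiency guarantee of CUT is $\frac1{n-1}$.
\end{theorem}
\begin{proof}
If some project has score $n$, then CUT funds only such projects and is optimal. Otherwise the utilities under any distribution sum to at most $n-1$, so $sw^*\le\frac{n-1}n$. Each agent gets $\frac1n$ from her own share, and the lower bound follows.

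For the upper bound, take $m\ge n$, let $A_i=P\setminus\{p_i\}$ for $i<n$, and let $A_n=\{p_1,\dots,p_{n-1}\}$. The uniform distribution on $p_1,\dots,p_n$ has welfare $\frac{n-1}n$. All scores equal $n-1$, so under CUT each agent spreads her share over her whole approval set. Agent $n$ therefore gets $\frac1n+\frac{n-1}n\cdot\frac{n-2}{m-1}$, and the normalized welfare is at most $\frac1{n-1}+\frac{n-2}{m-1}$. Let $m\to\infty$.
\end{proof}

\section{Conclusion}

With approval preferences, one test vector in the first-order condition shows that NASH retains a $\frac2n$ fraction of the optimal egalitarian welfare. No rule that satisfies even UFS can guarantee more.

The proof uses the fact that an agent with utility below $1$ assigns value zero to some funded project. For general values in $[0,1]$ this fails, and so does Theorem~\ref{thm:nash}. Let $n-1$ agents value two projects at $(1,0)$, and let the last agent value them at $(\frac1n,1)$. Spending $s$ on the second project gives the Nash product $\frac1n(1-s)^{n-1}(1+(n-1)s)$. By the AM--GM inequality this is maximized only at $s=0$, where the welfare is $\frac1n$. The optimal welfare is $\frac n{2n-1}$, attained at $s=\frac{n-1}{2n-1}$, so the ratio is exactly $\frac2n-\frac1{n^2}$. The NASH estimates in \cite{TWZ} apply to this instance as well, which explains why they stop at that value.

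\end{document}
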